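# On the Oracles That Make One-Sided Classes of Computable Languages Two-Sided

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectrum of a class of computable languages is the set of oracles relative to which membership in the class can be decided in the limit, given the characteristic function of a computable language. This paper determines the spectra of one-sided classes up to the Turing jump. A set of degrees is the set of jumps of such a spectrum iff, for some computable tree $T\subseteq\mathbb N^*$, it consists of those degrees above $\mathbf 0'$ which lie above $\mathbf 0''$ or compute an infinite branch of $T$. Decidable classes of finite languages already realize all these sets. The same characterization holds for the oracles that Ex-learn a class with a $\Sigma_3$ index set.

It is also shown that the property of being two-sided only relative to high oracles is $\Pi^1_1$-complete. Some one-sided class is two-sided relative to a non-high oracle, but not relative to any hyperarithmetical non-high oracle. Finally, every $\Pi^1_1$ preorder on $\mathbb N$ embeds computably into the one-sided classes ordered by their spectra.

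## 1 Introduction

Suppose that the characteristic function of a computable language $A\subseteq\mathbb N$ is presented bit by bit, and that a machine has to find out whether $A$ lies in a class $\mathcal A$. The machine may revise its answer finitely often. If no machine succeeds, one can ask what noncomputable information would be enough. We study which answers to this question are possible.

Classification in the limit is a relative of Gold's model of learning [7]. Ben-David [2] and Kelly [10] treated it topologically, and Wiehagen and Smith [19] compared it with learning. Stephan [18] considered computable classifiers that must be correct on all languages, and measured the complexity of a class by the oracles that its classifiers need. Case, Kinber, Sharma and Stephan [3] required correctness on computable languages only. We work in their model, which has two criteria of success.

> *Two-Sided Classification*: On every computable language, the guesses converge to 1 if the language is in $\mathcal A$ and to 0 if it is not.

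> *One-Sided Classification*: On every computable language, the guesses converge to 1 exactly if the language is in $\mathcal A$.

Call the set of oracles relative to which $\mathcal A$ is two-sided the *spectrum* of $\mathcal A$, and let $K$ be the halting problem. Three results on the spectra of one-sided classes are proved in [3, Section 6]. Every such spectrum contains the high oracles. The spectrum of a creative class contains nothing else. And for each set $V\ge_T K$ that is recursively enumerable (r.e.) in $K$, some spectrum equals $\{U:V\le_T U'\}$.

These results suggest that one-sided classes behave like r.e. sets, one jump higher. They leave open which other spectra exist and which classes need the full power of a high oracle. We answer the first question up to the jump and determine the exact complexity of the second. Both answers are far from the r.e. picture.

Section 2 fixes the notation. Section 3 turns problems of the form "bound the gaps of the set $E$" into classification problems. For co-r.e. $E$ we obtain a class whose spectrum consists of the high oracles and the oracles that bound these gaps. For $E\in\Pi_2$ we obtain a class for which the jump of the oracle has to bound them.

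Section 4 contains the main construction. It codes an arbitrary computable tree into a co-r.e. set $E$. An oracle that bounds the gaps of $E$ either computes $K$ or has a jump that computes a branch of the tree. Conversely, each branch yields such an oracle, with full control of its jump.

Section 5 gives the characterization. Counting quantifiers shows that the two-sided classifiers of a one-sided class form a $\Pi_3$ class. We prove that, as far as jumps are concerned, this and the sufficiency of high oracles are the *only* restrictions. For example, the least jump of a two-sided classifier can be any degree between $\mathbf 0'$ and $\mathbf 0''$, and there need not be a minimal one. The theorem also covers Ex-learning of classes with a $\Sigma_3$ index set. We show that the corresponding statement without jumps is false.

Section 6 concerns completeness and the ordering of classes. For an r.e. set, Turing completeness is an arithmetical property of the index. For a one-sided class, needing a high oracle turns out to be $\Pi^1_1$-complete. So no arithmetical weakening of creativity describes the hardest classes. Similarly, Turing reducibility on r.e. sets is a complete $\Sigma_4$ preorder [9], whereas its counterpart for one-sided classes is a complete $\Pi^1_1$ preorder.

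The work on degrees of inferability [1, 5, 11, 16] compares oracles by the totality of classes that they learn. Here one class is fixed and the oracle varies. Several ideas in the proofs come from earlier work. The use of dominating functions for learning goes back to Adleman and Blum [1], and we also use Rabin's diagonalization [13]. Coding $K$ into the gaps of a co-r.e. set is due to Dekker [4]. Our control of jumps along all branches of a tree follows Harrington's method, as presented by Gerdes [6, Lemma 3.5]. The new point in Section 4 is to code $K$ into every pair of incomparable nodes at the same time, and to extract a branch from a mere bound on gaps. The closest result in spirit is the theorem of Greenberg, Harrison-Trainor, Patey and Turetsky [8] that introreducibility of co-r.e. sets is $\Pi^1_1$-complete. It concerns a different property and is not used here.

## 2 Basic Definitions and Results

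We follow Soare [17] for recursion theory. Languages are computable and are identified with their characteristic functions. Oracles are arbitrary sets. The empty string is $\lambda$, and $\preceq$ is the prefix relation. Intervals are intervals of natural numbers. A *tree* is a nonempty set of strings over $\mathbb N$ closed under prefixes, and a *branch* is always infinite. An oracle $U$ is *high* iff $K'\le_T U'$. In particular every $U\ge_T K$ is high.

**Definition 2.1** A *classifier* is a total function $M$ from binary strings to $\{0,1\}$.

- $M$ is *one-sided* for $\mathcal A$ if, for every computable $A$, it converges to 1 on the prefixes of $A$ iff $A\in\mathcal A$.
- $M$ is *two-sided* for $\mathcal A$ if, in addition, it converges to 0 on every computable $A\notin\mathcal A$.

A class is *one-sided* if it has a computable one-sided classifier. Its *spectrum* $\mathrm{Sp}(\mathcal A)$ is the set of oracles that compute a two-sided classifier for it. Its *jump spectrum* is $\{\deg(U'):U\in\mathrm{Sp}(\mathcal A)\}$.

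An *index* of a one-sided class is the index of a one-sided classifier for it in the effective list of [3, Section 2]. A class of finite languages is *decidable* if its set of canonical indices is computable. Such a class is one-sided: output 1 iff the last bit is 0 and the finite set seen so far is in the class.

An oracle $U$ *Ex-learns* $\mathcal C$ if it computes a total function on strings which converges, on each $A\in\mathcal C$, to a program for the characteristic function of $A$. The *index set* of $\mathcal C$ is the set of all programs for characteristic functions of its members.

We use the following known results.

**Fact 2.2**

(a) *$U$ is high iff it computes a function that dominates all computable functions* [12].

(b) *The spectrum of a one-sided class contains all high oracles* [3, Theorem 6.1].

(c) *Every high oracle Ex-learns the class of all computable languages* [1].

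(d) *If $Y'\le_T V$, then there is $X\ge_T Y$ with $X'\equiv_T X\oplus Y'\equiv_T V$* (Friedberg's jump inversion, relativized; see [17]).

The next fact is also standard.

**Fact 2.3** *For every $\Pi_2$ class $P$ of oracles there is a computable tree whose branches have exactly the degrees of the members of $P$. If $Q$ is a $\Pi_3$ class, then $\{Z':Z\in Q\}$ is a $\Pi_2$ class.*

**Proof** Write $X\in P\Leftrightarrow(\forall x)(\exists y)\,R(x,X{\upharpoonright}y)$ with $R$ computable. Pair each $X\in P$ with the function giving the least witness $y$ for each $x$. The pair has the degree of $X$. Being such a pair is a $\Pi_1$ condition, so these pairs are the branches of a computable tree.

For the second claim, fix a computable $k$ with $n\in Z\Leftrightarrow k(n)\in Z'$ for all $Z$. The statement that $X$ is the jump of $Z=k^{-1}(X)$ is $\Pi_2$. If it holds, then $X$ decides the innermost quantifier of the formula for $Z\in Q$, and this formula becomes $\Pi_2$ in $X$. ∎

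**Definition 2.4** An oracle $U$ *bounds* a set $E$ if it computes a function $h$ such that $E\cap[n,h(n)]\ne\emptyset$ for all $n$.

Equivalently, $E$ is infinite and not hyperimmune relative to $U$. It suffices that the condition holds for almost all $n$. If $U$ bounds $E$, then it bounds all supersets and all finite variants of $E$. An oracle that computes an infinite subset of $E$ bounds $E$.

## 3 Classification and Hyperimmune Sets

In this section we use sequences over the alphabet $\{0,1,\#\}$, whose letters 0 and 1 are called *digits*. Such sequences become languages through the code $\#\mapsto00$, $0\mapsto01$, $1\mapsto10$. Sequences with finitely many digits become finite languages. Classifiers, learners and programs translate effectively in both directions, since a classifier can reject forever once it sees the block 11.

Fix an infinite computable binary tree $S$ without a computable branch. We may assume that both 0 and 1 have arbitrarily long extensions in $S$.

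We cut each string or sequence into *rounds*, numbered $0,1,2,\dots$. Round 0 starts at position 0. A round ends at the first digit at which the digits of that round, read in order, form a string outside $S$. The next round starts at the following position. The choice of $S$ gives:

> If a computable sequence has infinitely many digits, then each of its rounds ends.

For $w\in S$, the sequence $w0^\infty$ is computable and therefore leaves $S$. So there is a nondecreasing computable function $r$ such that $w0^{r(b)-b}\notin S$ whenever $w\in S$ and $|w|\le b$.

Suppose that a round is to start at position $a$, and let $b>a$. We can *stretch the round to $b$* as follows. Choose a string in $S$ of length $b$, with any desired first digit. Write its successive digits at any chosen positions of $[a,b)$, and write $\#$ at the other positions. Then append 0s until the round ends. The round does not end before position $b$, and the next one starts at a position in $(b,r(b)]$.

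The following lemma tells us how far to stretch.

**Lemma 3.1** *Let $U$ be non-high and let $u\le_T U$ be nondecreasing. There is a computable function $g$ with $g(n)>n$ such that every sequence $a_0<a_1<\dots$ with $a_{j+1}\le r(g(a_j))$ for all $j$ satisfies $g(a_j)\ge u(a_j)$ for infinitely many $j$.*

**Proof** By Fact 2.2(a) there is an increasing computable $g$ with $g(n)>n$ for all $n$ and $g(n)\ge u(r(u(n)))$ for infinitely many $n$. Suppose that $g(a_j)<u(a_j)$ for all $j\ge j_0$. Given $n>a_{j_0}$, choose $j$ with $a_j<n\le a_{j+1}$. Then $a_{j+1}\le r(u(a_j))\le r(u(n))$, and so
$$g(n)\le g(a_{j+1})<u(a_{j+1})\le u(r(u(n))).$$
This holds for almost all $n$, a contradiction. ∎

**Theorem 3.2** *For every co-r.e. set $E$ there are a decidable class $\mathcal A_E$ of finite languages and a class $\mathcal C_E$ with a $\Sigma_3$ index set such that the following are equivalent for every oracle $U$:*

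(a) *$U$ is high or bounds $E$;*

(b) *$U\in\mathrm{Sp}(\mathcal A_E)$;*

(c) *$U$ Ex-learns $\mathcal C_E$.*

**Proof** Let $W$ be the complement of $E$, and let $W_s$ be the part enumerated by stage $s$. Call a string $\sigma$ *clean* if it does not end in $\#$ and every position that carries $\#$ in a completed round of $\sigma$ belongs to $W_{|\sigma|}$. Cleanness is decidable. Let
$$\mathcal A_E=\{\sigma\#^\infty:\sigma\text{ is clean}\}.$$
Let $\mathcal C_E$ consist of $\mathcal A_E$ and all sequences $X$ such that

- $X$ has infinitely many digits,
- every position at which $X$ carries $\#$ is in $W$, and
- $X$ begins with $0^e1$, where $e$ is a program for $X$.

The index set of $\mathcal C_E$ is $\Sigma_3$.

(a)⇒(b). For high $U$ use Fact 2.2(b). Otherwise let $h\le_T U$ witness that $U$ bounds $E$. Write each input as $\sigma\#^t$, where $\sigma$ does not end in $\#$, and put
$$M(\sigma\#^t)=\begin{cases}1&\text{if }\sigma\text{ is clean and }|\sigma|+t>h(|\sigma|);\\0&\text{otherwise.}\end{cases}$$
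Then $M$ converges to the right value on each sequence with finitely many digits.

Now let $X$ be computable with infinitely many digits, and suppose that $M$ outputs 1 on some prefix $\sigma\#^t$ of $X$. Then $X$ carries $\#$ throughout $[|\sigma|,h(|\sigma|)]$, and hence at an element of $E$. The round containing this position ends. No prefix of $X$ that contains the whole round is clean. So $M$ converges to 0 on $X$.

(b)⇒(c). Run a two-sided classifier for $\mathcal A_E$. When it outputs 1 on $\sigma\#^t$, conjecture a canonical program for $\sigma\#^\infty$. When it outputs 0, conjecture the number $e$ such that the input begins with $0^e1$, or 0 if there is none.

(c)⇒(a). Let $N\le_T U$ learn $\mathcal C_E$, and assume that $U$ is non-high and does not bound $E$. For clean $\sigma$, let $t(\sigma)$ be the least $t$ such that the program $N(\sigma\#^t)$ halts within $t$ steps on all inputs below $|\sigma|$. This number exists because $N$ learns $\sigma\#^\infty$. The function
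$$h(n)=n+\max\{t(\sigma):\sigma\text{ is clean and }|\sigma|\le n\}$$
is computable in $U$. Since $U$ does not bound $E$, we have $[n,h(n)]\subseteq W$ for infinitely many $n$. Let $u(a)$ be the least $s$ for which some $n>a$ satisfies
$$h(n)<s\quad\text{and}\quad[n,h(n)]\subseteq W_s.$$
Then $u$ is total, nondecreasing and computable in $U$. Take $g$ from Lemma 3.1.

Uniformly in $e$, we build a computable sequence. Write $0^e1$ and append 0s until a round has just ended. Let $a_0$ be the next position. In phase $j=0,1,\dots$, stretch the round starting at $a_j$ to $b_j=g(a_j)$ according to two rules.

- Position $a_j$ carries a digit. If some uncancelled program $i\le j$ halts on $a_j$ within $b_j$ steps, take the least such $i$, choose the digit to differ from its output, and cancel $i$. Otherwise choose 0.
- A position in $(a_j,b_j)$ carries $\#$ iff it belongs to $W_{b_j}$.

Let $a_{j+1}$ be the start of the next round. By the recursion theorem, some $e$ is a program for the sequence $X$ built from it. Then $X\in\mathcal C_E$, so $N$ converges on $X$ to a program $i$ for $X$.

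This program is never cancelled. Each phase $j\ge i$ in which it halts on $a_j$ within $b_j$ steps therefore cancels a smaller program. So there are only finitely many such phases.

On the other hand, $b_j\ge u(a_j)$ for infinitely many $j$. Take such a $j$ so large that $N$ has converged by length $a_j$. There is $n>a_j$ with $h(n)<b_j$ such that $X$ carries $\#$ throughout $[n,h(n)]$. Let $\sigma$ be the prefix of $X$ ending with the last digit before position $n$. Then $a_j<|\sigma|\le n$.

The completed rounds of $\sigma$ lie before $a_j$, and their $\#$-positions are in $W_{a_j}$. Hence $\sigma$ is clean and $|\sigma|+t(\sigma)\le h(n)$. It follows that $\sigma\#^{t(\sigma)}$ is a prefix of $X$, on which $N$ outputs $i$. By the definition of $t(\sigma)$, program $i$ halts on $a_j$ within $t(\sigma)<b_j$ steps. This happens for infinitely many $j$, a contradiction. ∎

The next theorem moves the same problem one jump up. The spectra it produces depend only on the jump of the oracle.

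**Theorem 3.3** *From an index of a $\Pi_2$ set $E$ one can compute an index of a one-sided class $\mathcal B_E$ of finite languages with*
$$\mathrm{Sp}(\mathcal B_E)=\{U:U\text{ is high or }U'\text{ bounds }E\}.$$

**Proof** The statement $E\cap[n,n+v]\neq\emptyset$ is $\Pi_2$. So there are uniformly computable sets $R_{n,v}$ such that
$$R_{n,v}\text{ is infinite}\iff E\cap[n,n+v]\ne\emptyset.$$
Call a string or sequence *$n$-legal* if, for every $v$, it carries a digit at each position of round $v$ that belongs to $R_{n,v}$. An unfinished last round counts as a round. Let
$$\mathcal B_E=\{0^n1X:X\text{ is }n\text{-legal and has finitely many digits}\}.$$
Positions and rounds always refer to the part after the header $0^n1$. A one-sided classifier outputs 1 exactly on the strings $0^n1\eta$ where $\eta$ is $n$-legal and ends in $\#$.

High oracles are in the spectrum by Fact 2.2(b). Suppose that $U'$ bounds $E$ via $h=\lim_s h_s$, where the approximation is computable in $U$. Output 1 exactly on the strings $0^n1\eta$ such that $\eta$ is $n$-legal and its current round $v$ satisfies $n+v<h_{|\eta|}(n)$.

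This classifier converges to 0 on sequences without a header and on illegal ones. Let $X$ be computable and $n$-legal. If $X$ has infinitely many digits, then its round numbers tend to infinity, and the classifier converges to 0. Otherwise $X$ has a last round $v$, and $R_{n,v}$ is finite. Then $E\cap[n,n+v]=\emptyset$, so $n+v<h(n)$, and the classifier converges to 1.

For the converse, let $U$ be non-high and let $M\le_T U$ be two-sided for $\mathcal B_E$. An *$n$-start* is an $n$-legal string $\eta$ consisting of completed rounds only, say of $v$ rounds. An extension of $\eta$ is *lazy* if it does not complete round $v$ and, beyond $\eta$, carries digits exactly at the positions in $R_{n,v}$. Call $\eta$ *answered in time $t$* if every lazy extension of length $|\eta|+t$ has a prefix $\eta'$, properly extending $\eta$, with $M(0^n1\eta')=1$. Being answered in some time is a $\Sigma_1$ property relative to $U$, uniformly in $n$ and $\eta$.

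If $R_{n,v}$ is finite, then $\eta$ is answered. Otherwise König's lemma would give an infinite lazy extension $X$ on which $M$ outputs only 0 after $\eta$. But $X$ is $n$-legal and has finitely many digits, so $0^n1X\in\mathcal B_E$.

We claim that for every $n$ some $n$-start is not answered. Suppose that all $n$-starts are answered. Then $U$ computes a nondecreasing function $u$ such that each $n$-start $\eta$ is answered in time at most $u(|\eta|)-|\eta|$. Take $g$ from Lemma 3.1. Build a computable sequence $X$ as follows. If round $j$ starts at $a_j$, stretch it to $g(a_j)$, using for digits exactly the positions of $R_{n,j}$ in $[a_j,g(a_j))$.

The sequence $X$ is $n$-legal and has infinitely many digits, so $0^n1X\notin\mathcal B_E$. But $M$ outputs 1 during every round $j$ with $g(a_j)\ge u(a_j)$, and there are infinitely many such rounds. This contradiction proves the claim.

Given $n$, the oracle $U'$ can now search for an unanswered $n$-start. If it has $v$ rounds, then $R_{n,v}$ is infinite, so $E$ meets $[n,n+v]$. Thus $U'$ bounds $E$. ∎

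## 4 Coding Trees into Co-Enumerable Sets

Replacing a tree $T$ by $\{\lambda\}\cup\{0\tau:\tau\in T\}\cup\{\langle i\rangle:i\ge1\}$ does not change the degrees of its branches. So we may restrict attention to infinite trees. The next theorem will be used with $B=\emptyset$ and with $B=K$.

**Theorem 4.1** *Let $T$ be an infinite computable tree and $B$ an oracle. There are a set $E$ that is co-r.e. in $B$, a $B$-computable function $\ell:\mathbb N\to T$, and an infinite set $Z_f\subseteq E$ for each branch $f$ of $T$, with the following properties. Here $E_\tau=\{x\in E:\tau\preceq\ell(x)\}$.*

(a) *$(Z_f\oplus B)'\equiv_T Z_f\oplus B'\equiv_T f\oplus B'$. In particular $B'\not\le_T Z_f\oplus B$.*

(b) *For each $\tau\preceq f$, almost all elements of $Z_f$ belong to $E_\tau$.*

(c) *If $F\subseteq E$ and $F\cap Z_f$ is finite, then $Z_f\oplus B$ does not bound $F$.*

(d) *Let $F\subseteq E$ be co-r.e. in $B$. Suppose that $Y\ge_T B$ bounds $F$ and $B'\not\le_T Y$. Then $T$ has a branch $f\le_T Y'$ such that $Y$ bounds $F\cap E_\tau$ for every $\tau\preceq f$.*

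*Indices for $E$ and $\ell$ relative to $B$ can be computed from an index of $T$.*

**Proof** List $T$ computably and without repetition as $\tau_0=\lambda,\tau_1,\tau_2,\dots$, each string after its proper prefixes. For $j>0$, let $\pi(j)<j$ be the index of the string obtained by deleting the last entry of $\tau_j$. Let $B'_s$ be the part of $B'$ enumerated by stage $s$, using the oracle $B$.

The construction is computable in $B$. It arranges the natural numbers, called *nodes*, in a tree with root 0. Node $s>0$ is created at stage $s$, when it receives a smaller node as its parent and a label $\ell(s)$. Neither ever changes. Let $C(x)$ consist of $x$ and its ancestors.

Call $x$ *good for $e$ at stage $s$* if the $e$-th oracle machine, with oracle $C(x)\oplus B$ and input $e$, halts within $s$ steps and asks $C(x)$ only about numbers $\le x$. A good node stays good.

At the end of each stage, markers $0,\dots,k$ sit on nodes $a_0,\dots,a_k$. The *blocks* are
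$$I_0=C(a_0),\qquad I_j=C(a_j)\setminus C(a_{\pi(j)})\quad(0<j\le k).$$
A node is *live* if it lies in a block.

*Construction.* At stage 0, put marker 0 on node 0 and let $\ell(0)=\lambda$. At stage $s>0$, marker $j$ *needs attention* if one of the following holds.

(α) $B'_s$ and $B'_{s-1}$ differ on $[0,a_j]$.

(β) $a_j$ is not good for $|\tau_j|$ at stage $s$, but some live descendant of $a_j$ is.

If some marker needs attention, take the least such $j$. If (β) holds for it, move it to the least descendant as in (β). In either case remove all markers greater than $j$.

Finally, whether or not a marker needed attention, let $k$ be the greatest marker present. Create node $s$ with parent $a_{\pi(k+1)}$ and label $\tau_{k+1}$, and put marker $k+1$ on it.

*Invariants.* The following hold at the end of each stage.

1. For $j>0$, the node $a_{\pi(j)}$ is a proper ancestor of $a_j$. Hence $C(a_j)=\bigcup\{I_i:\tau_i\preceq\tau_j\}$.
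2. If $i<j$, then every element of $I_i$ is smaller than every element of $I_j$.
3. Every $x\in I_j$ satisfies $\tau_j\preceq\ell(x)$.

Removing markers preserves these statements, and so does adding the new block $\{s\}$. When marker $j$ moves, all later markers are removed, and $I_j$ gains only live descendants of the old $a_j$. These are larger than the old $a_j$, so 1 and 2 are preserved. By 1 and 2, they came from blocks $I_i$ with $\tau_j\preceq\tau_i$, so 3 is preserved.

Ancestors of live nodes are live, and the only node that becomes live at stage $s$ is $s$. So a node that ceases to be live never becomes live again. Let $E$ be the set of nodes that remain live forever. It is co-r.e. in $B$ and closed under ancestors.

*Convergence.* Suppose that, from some stage on, the markers below $j$ are present and never need attention. Then marker $j$ is eventually present and is never removed again. After that it moves at most once, since a good node stays good. Once it has stopped moving, (α) applies to it only finitely often. By induction, every marker settles and needs attention only finitely often.

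From now on, $a_j$ and $I_j$ denote the final values. They are computable from $B'$ by the Limit Lemma. The sequence $a_j$ is strictly increasing, so by invariant 2 we have $E=\bigcup_jI_j$. The central property is the following.

> (★) If $x<y$ lie in different blocks, then $B'_y$ and $B'$ agree on $[0,x]$.

To see this, let $x\in I_i$ and $y\in I_j$, so that $i<j$. Let $s$ be the last stage at which marker $j$ is put on a new node. Then $s=\min I_j\le y$. Marker $i$ does not need attention after stage $s$, since otherwise marker $j$ would be removed. So marker $i$ is in its final position at the end of stage $s$, and no number $\le a_i$ enters $B'$ later. As $x\le a_i$, this proves (★).

For a branch $f$ of $T$, put
$$Z_f=\bigcup\{I_j:\tau_j\preceq f\}.$$
If $\tau_j\preceq f$, then $Z_f\cap[0,a_j]=C(a_j)$.

*Proof of* (a). Since $B'$ computes the blocks, $Z_f\oplus B'\equiv_T f\oplus B'$. Both are computable from $(Z_f\oplus B)'$.

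Given $e$, let $\tau_j$ be the prefix of $f$ of length $e$. If $a_j$ is ever good for $e$, then $e\in(Z_f\oplus B)'$. Conversely, let $e\in(Z_f\oplus B)'$. Then some $a_i$ with $\tau_j\preceq\tau_i\preceq f$ is eventually good for $e$. If $a_j$ were never good for $e$, marker $j$ would need attention at almost every stage. Thus $e\in(Z_f\oplus B)'$ iff $a_j$ is ever good for $e$, and $f\oplus B'$ can decide this.

If $Z_f\oplus B$ computed $B'$, it would therefore compute its own jump, which is impossible.

*Proof of* (b). This follows from invariant 3, because the blocks are finite.

*Proof of* (c). We may assume that $F\cap Z_f=\emptyset$. Suppose that $Z_f\oplus B$ bounds $F$ via $h$. Given $n$, find $x\in Z_f$ with $x\ge n$. Some $y\in F$ satisfies $x<y\le h(x+1)$. Since $Z_f$ is a union of blocks, $x$ and $y$ lie in different blocks. By (★), $B'(n)=B'_{h(x+1)}(n)$. So $B'\le_T Z_f\oplus B$, contrary to (a).

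*Proof of* (d). Let $Y$ bound $F$ via $h$. For each node $x$, put
$$F[x]=\{y\in F:x\in C(y)\}.$$
These sets are uniformly co-r.e. in $Y$. Call $x$ *heavy* if $F[x]$ meets $[n,h(n)]$ for almost all $n$. The root is heavy, and all heavy nodes are in $E$. For given $x$ and $n$, the statement that $F[x]$ meets $[n,h(n)]$ is $\Pi_1$ in $Y$. So the set of heavy nodes is r.e. in $Y'$.

We claim that every heavy node has a heavy child. Suppose that $x$ is heavy and none of its children is. Fix $m>x$ such that $F[x]$ meets $[n,h(n)]$ for all $n\ge m$. We compute $B'(n)$ from $Y$ for $n\ge m$.

For each child $c\le h(n)$ of $x$, whether or not $c$ is in $E$, search for a number $n_c>h(n)$ with
$$F[c]\cap[n_c,h(n_c)]=\emptyset.$$
This condition is r.e. in $Y$, and the search succeeds because $c$ is not heavy. Let $t$ be the maximum of the finitely many values $h(n_c)$.

There is some $y\in F[x]\cap[n,h(n)]$. Since $y>x$, we have $y\in F[c]$ for one of the children $c$ just considered. There is also some $y'\in F[x]\cap[n_c,h(n_c)]$, and $y'\notin F[c]$. So $n\le y<y'\le t$, and $y$ is not an ancestor of $y'$. Each block is a chain, so $y$ and $y'$ lie in different blocks. By (★), $B'(n)=B'_t(n)$. Hence $B'\le_T Y$, contrary to the hypothesis. This proves the claim.

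Consequently $Y'$ computes a sequence $0=x_0,x_1,x_2,\dots$ in which each $x_{k+1}$ is a heavy child of $x_k$. Let $I_{j_k}$ be the block containing $x_k$. By invariants 1 and 2, $\tau_{j_k}\preceq\tau_{j_{k+1}}$. The blocks are finite, so these strings converge to a branch $f$ of $T$. Since $Y'$ computes the blocks, $f\le_T Y'$.

Let $\tau_j\preceq f$. For large $k$, the string $\tau_{j_k}$ properly extends $\tau_j$, so $a_j$ is an ancestor of $x_k$. Therefore $a_j$ is heavy, and $Y$ bounds $F[a_j]$. Each element of $F[a_j]$ lies in a block $I_i$ with $\tau_j\preceq\tau_i$. By invariant 3, $F[a_j]\subseteq F\cap E_{\tau_j}$. So $Y$ bounds $F\cap E_{\tau_j}$. ∎

The theorem has a consequence for r.e. sets that does not mention classification. Recall that the indices of computable trees without a branch form a $\Pi^1_1$-complete set [14].

**Corollary 4.2** *The set of all $e$ such that every oracle bounding the complement of $W_e$ computes $K$ is $\Pi^1_1$-complete.*

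**Proof** The definition is $\Pi^1_1$. Apply Theorem 4.1 with $B=\emptyset$. If $T$ has no branch, then every oracle bounding $E$ computes $K$, by (d). If $T$ has a branch $f$, then $Z_f$ bounds $E$ and does not compute $K$, by (a). ∎

## 5 The Jumps of Two-Sided Classifiers

We can now describe all jump spectra of one-sided classes.

**Theorem 5.1** *For a set $\mathbf J$ of Turing degrees, the following are equivalent:*

(a) *$\mathbf J$ is the jump spectrum of a one-sided class.*

(b) *$\mathbf J$ is the jump spectrum of a decidable class of finite languages.*

(c) *$\mathbf J=\{\deg(U'):U\text{ Ex-learns }\mathcal C\}$ for a class $\mathcal C$ with a $\Sigma_3$ index set.*

(d) *$\mathbf J=\{\deg(U'):U\text{ is high or computes a member of }Q\}$ for a $\Pi_3$ class $Q$ of oracles.*

(e) *$\mathbf J=\{\mathbf y\ge\mathbf 0':\mathbf y\ge\mathbf 0''\text{ or }\mathbf y\text{ computes a branch of }T\}$ for a computable tree $T$.*

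**Proof** (b)⇒(a) was noted in Section 2.

(a)⇒(d). Let $H$ be a computable one-sided classifier for $\mathcal A$, and let $Q$ be the class of two-sided classifiers for $\mathcal A$, coded as sets. A classifier $M$ is in $Q$ iff for every $e$ one of the following holds:

- $\varphi_e$ is not a total $\{0,1\}$-valued function;
- $H$ and $M$ both converge to 1 on $\varphi_e$;
- $H$ does not converge to 1 on $\varphi_e$, and $M$ converges to 0 on $\varphi_e$.

For each $e$ this is a Boolean combination of $\Sigma_2$ conditions, so $Q$ is $\Pi_3$. The spectrum consists of the oracles that compute a member of $Q$. It includes the high oracles by Fact 2.2(b).

(c)⇒(d). Let $Q$ be the class of total learners for $\mathcal C$, coded by their graphs. A total function $N$ is in $Q$ iff for every $e$, either $e$ is outside the index set of $\mathcal C$, or
$$N\text{ converges on }\varphi_e\ \text{ and }\ (\forall j)\,[N\text{ converges to }j\text{ on }\varphi_e\Rightarrow\varphi_j=\varphi_e].$$
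Convergence is $\Sigma_2$ and equality of partial computable functions is $\Pi_2$. So $Q$ is $\Pi_3$. Every high oracle computes a member of $Q$ by Fact 2.2(c).

(d)⇒(e). By Fact 2.3 there is a computable tree whose branches have exactly the degrees of the sets $Z'$ with $Z\in Q$. By Fact 2.2(d), the jumps of the oracles above $Z$ have exactly the degrees above $\deg(Z')$. Likewise, the jumps of the high oracles have exactly the degrees above $\mathbf 0''$.

(e)⇒(b), (c). Apply Theorem 4.1 to $T$ with $B=\emptyset$, and apply Theorem 3.2 to the resulting set $E$. It remains to show that
$$\mathbf J=\{\deg(U'):U\text{ is high or bounds }E\}.$$
The high oracles contribute exactly the degrees above $\mathbf 0''$. Suppose that $U$ is non-high and bounds $E$. Then $K\not\le_T U$, so $U'$ computes a branch of $T$ by Theorem 4.1(d).

Conversely, suppose that $\mathbf y\ge\mathbf 0'$ computes a branch $f$. By Theorem 4.1(a), $\mathbf y$ computes $Z_f'$. So $\mathbf y=\deg(U')$ for some $U\ge_T Z_f$. This oracle computes an infinite subset of $E$ and hence bounds $E$. ∎

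The least jumps obtained in [3, Theorem 6.6] are r.e. in $K$. The next result lists all the possibilities.

**Corollary 5.2** *A degree $\mathbf y$ is the least element of the jump spectrum of a one-sided class iff $\mathbf 0'\le\mathbf y\le\mathbf 0''$.*

**Proof** Every such jump spectrum contains $\mathbf 0''$ and consists of degrees above $\mathbf 0'$. Conversely, given $\mathbf y$ in this interval, choose $Z$ with $\deg(Z')=\mathbf y$. Then $Z$ is $\Delta_3$, so $Q=\{Z\}$ is a $\Pi_3$ class. The set in Theorem 5.1(d) consists of the degrees above $\mathbf y$. ∎

**Example 5.3** *There is a decidable class of finite languages whose jump spectrum consists exactly of the degrees that are PA relative to $K$. This jump spectrum has no minimal element.*

**Proof** Consider the sets $K\oplus X$, where $X$ is a $\{0,1\}$-valued function with $X(e)\neq\varphi^K_e(e)$ whenever the latter is defined. They form a $\Pi_2$ class. The degrees above its members are the PA degrees relative to $K$, and $\mathbf 0''$ is one of them. Now use Fact 2.3 and Theorem 5.1. Every PA degree relative to $K$ lies strictly above another one [15]. ∎

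The jumps in Theorem 5.1(d) cannot be dropped. The reason is the classification version of a known fact about learning with generic oracles [5, 16].

**Fact 5.4** *If $\mathrm{Sp}(\mathcal A)$ contains a 1-generic set $G\le_T K$, then it contains $\emptyset$.*

**Proof** Let $M^G$ be two-sided for $\mathcal A$, and let $G_s$ be a computable approximation to $G$. On input $\sigma$, find the least $s\ge|\sigma|$ such that $M^{G_s}(\sigma)$ halts within $s$ steps with output 0 or 1. Return this output. The search always terminates.

Let $A$ be computable, and suppose that $M^G(\sigma)=c$ for all $\sigma\preceq A$ of length at least $n$. Consider the oracle strings on which $M$ gives an output other than $c$ for some such $\sigma$. They form an r.e. set containing no prefix of $G$. By 1-genericity, some $\gamma\preceq G$ has no extension in this set. Since $\gamma\preceq G_s$ for almost all $s$, the new classifier converges to $c$ on $A$. ∎

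The noncomputable sets form a $\Pi_3$ class that is closed upwards and contains all high oracles. By Fact 5.4 this class is not a spectrum. Theorems 3.2 and 3.3 determine two families of spectra exactly, but we do not know a description of all of them.

**Problem** Which sets of oracles are spectra of one-sided classes?

## 6 Completeness and the Ordering of One-Sided Classes

Call a one-sided class *complete* if its spectrum contains only high oracles. By Fact 2.2(b), these are the hardest one-sided classes, and they include the creative ones [3, Theorem 6.5].

An incomplete class has both a $K$-computable two-sided classifier and a non-high one. One might expect that it then has a non-high one of modest complexity. The next theorem shows that this fails badly.

**Theorem 6.1** *From an index of a computable tree $T$ one can compute an index of a one-sided class $\mathcal B$ of finite languages such that*
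$$\{\deg(U''):U\in\mathrm{Sp}(\mathcal B)\text{ is non-high}\}=\{\mathbf z\ge\mathbf 0'':\mathbf z\text{ computes a branch of }T\}.$$

**Proof** Apply Theorem 4.1 with $B=K$. The resulting set $E$ is $\Pi_2$, uniformly in $T$. Let $\mathcal B=\mathcal B_E$ be the class from Theorem 3.3.

If $U\in\mathrm{Sp}(\mathcal B)$ is non-high, then $U'$ bounds $E$ and does not compute $K'$. By Theorem 4.1(d), $U''$ computes a branch of $T$.

Conversely, let $V\ge_T K'$ compute a branch $f$, and put $Y=Z_f\oplus K$. By Theorem 4.1(a), $Y'\equiv_T Y\oplus K'\le_T V$. Fact 2.2(d) gives $X\ge_T Y$ with $X'\equiv_T X\oplus Y'\equiv_T V$. Then $X'\equiv_T X\oplus K'$, so $K'\not\le_T X$.

Since $X\ge_T K$, there is $U$ with $U'\equiv_T X$. This oracle is non-high and $U''\equiv_T V$. Its jump computes $Z_f$ and therefore bounds $E$. So $U\in\mathrm{Sp}(\mathcal B)$. ∎

**Corollary 6.2** *The set of indices of complete one-sided classes is $\Pi^1_1$-complete.*

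**Proof** The statements "$U$ is in the spectrum of the $e$-th one-sided class" and "$U$ is high" are arithmetical in $U$ and $e$. So the set is $\Pi^1_1$. The class in Theorem 6.1 is complete iff $T$ has no branch. ∎

**Corollary 6.3**

(a) *There is an incomplete one-sided class for which every hyperarithmetical two-sided classifier is high.*

(b) *For each computable ordinal $\alpha\ge2$ there is an incomplete one-sided class for which $\mathbf 0^{(\alpha)}$ is the least double jump of a non-high oracle in its spectrum.*

**Proof** For (a), apply Theorem 6.1 to a computable tree that has branches but no hyperarithmetical branch [14]. For (b), recall that $\mathbf 0^{(\alpha)}$ contains a $\Pi_2$ singleton [14], and apply Theorem 6.1 to the tree given by Fact 2.3. ∎

Finally, we compare classes with each other. Write $\mathcal A\le\mathcal B$ if $\mathrm{Sp}(\mathcal B)\subseteq\mathrm{Sp}(\mathcal A)$. This means that every oracle that makes $\mathcal B$ two-sided does the same for $\mathcal A$. It is the counterpart of Turing reducibility, since a set $A$ is reducible to $B$ iff every oracle that decides $B$ also decides $A$. On indices of one-sided classes, the relation is a $\Pi^1_1$ preorder. It is as complicated as such a preorder can be.

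**Theorem 6.4** *For every $\Pi^1_1$ preorder $\sqsubseteq$ on $\mathbb N$ there is a computable sequence of indices of one-sided classes $\mathcal B_0,\mathcal B_1,\dots$ of finite languages such that*
$$i\sqsubseteq j\iff\mathcal B_i\le\mathcal B_j.$$

**Proof** A set $D$ is downward closed under $\sqsubseteq$ iff
$$(\forall i,j)\,[\,i\not\sqsubseteq j\ \vee\ j\notin D\ \vee\ i\in D\,].$$
This condition is $\Sigma^1_1$. By the normal form theorem there is a computable tree $T$ such that the sets
$$D_f=\{j:f(j)\text{ is odd}\},$$
for $f$ a branch of $T$, are exactly the downward closed sets. The tree has branches and so is infinite. Apply Theorem 4.1 to it with $B=K$, and put
$$F_j=\{x\in E:|\ell(x)|>j\text{ and }\ell(x)(j)\text{ is odd}\}.$$
These sets are uniformly co-r.e. in $K$, that is, uniformly $\Pi_2$. Let $\mathcal B_j=\mathcal B_{F_j}$ be the class from Theorem 3.3.

Suppose that $i\sqsubseteq j$ and $U\in\mathrm{Sp}(\mathcal B_j)$. If $U$ is high, then $U\in\mathrm{Sp}(\mathcal B_i)$. Otherwise $U'$ bounds $F_j$ and does not compute $K'$. Let $f$ be the branch given by Theorem 4.1(d), and let $\tau\preceq f$ have length greater than both $i$ and $j$. Then $U'$ bounds $F_j\cap E_\tau$.

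In particular this set is nonempty, so $\tau(j)$ is odd and $j\in D_f$. By downward closure, $i\in D_f$, and hence $E_\tau\subseteq F_i$. Thus $U'$ bounds $F_i$, and $U\in\mathrm{Sp}(\mathcal B_i)$.

Now suppose that $i\not\sqsubseteq j$. Choose a branch $f$ with $D_f=\{k:k\sqsubseteq j\}$, so that $j\in D_f$ and $i\notin D_f$. By Theorem 4.1(b), almost all elements of $Z_f$ lie in $F_j$, and only finitely many lie in $F_i$. Take $U$ with $U'\equiv_T Z_f\oplus K$. Then $U'$ bounds $F_j$. By Theorem 4.1(a) and (c), $U$ is non-high and $U'$ does not bound $F_i$. So $U\in\mathrm{Sp}(\mathcal B_j)\setminus\mathrm{Sp}(\mathcal B_i)$. ∎
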